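# THE DAI–YUAN CONJUGATE GRADIENT METHOD WITHOUT THE CURVATURE CONDITION: GLOBAL CONVERGENCE DOWN TO HÖLDER EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Dai and Yuan gives $\liminf\|g_k\|=0$ under the standard Wolfe conditions when the objective is bounded below and has a Lipschitz gradient. This paper weakens the line search and the smoothness together, for objectives bounded below and searches made in the downhill sense of the Dai–Yuan direction. If the gradient is Hölder continuous with exponent $\nu\ge1/2$, the same conclusion holds for Wolfe steps, Goldstein steps, and backtracking from a trial step that is not too small. If $\nu>1/2$, sufficient decrease alone gives the conclusion unless the iterates trace a path of finite length. For Goldstein steps the exponent is sharp: for every $\nu<1/2$ the method can fail on a function of two variables with bounded level sets. More generally, we give an integral condition on the modulus of continuity of the gradient that is sufficient for the three line searches. For Goldstein steps and moduli of regular growth it is also necessary.

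**Key words.** unconstrained optimization, conjugate gradient method, Goldstein conditions, Hölder continuous gradient, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. The method of Dai and Yuan [3] starts from $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

$$\beta_k=\|g_{k+1}\|^2/d_k^Ty_k. \tag{1.3}$$

Their steplengths satisfy the standard Wolfe conditions [11], which consist of a sufficient decrease condition and a curvature condition:

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with $0<\delta<\sigma<1$. Theorem 3.3 of [3] assumes that $f$ is bounded below and that $g$ is Lipschitz continuous near the initial level set. It concludes that the method stops at a stationary point or gives

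$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.6}$$

The proof shows that $\|g_k\|\ge\varepsilon$ for all $k$ would imply $|g_k^Td_k|/\|d_k\|\ge\varepsilon/\sqrt k$. This contradicts the condition $\sum(|g_k^Td_k|/\|d_k\|)^2<\infty$ of Zoutendijk [13]. The argument has no slack. If $g$ is only Hölder continuous with exponent $\nu<1$, the power 2 in Zoutendijk's condition becomes $1+1/\nu$, and the contradiction disappears.

Both the line search and the smoothness have been reconsidered since. Dai [2] extended the convergence result to a variety of line searches. Neumaier, Kimiaei, and Azmi [8] analyzed a closely related method with restarts and a Goldstein-like search, for Lipschitz gradients. Li, Ni, and Zhang [6] treated non-Lipschitz gradients by changing $\beta_k$ so that an angle condition holds. Lucambio Pérez and Prudente [7] controlled the growth of the directions by the decrease of the objective, in vector optimization with Wolfe steps and a Lipschitz Jacobian. It is natural to ask how smooth $f$ must be when (1.3) is used without restarts and without (1.5), so that $d_k^Ty_k$ may have either sign.

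Let $\omega$ be a modulus of continuity of $g$, and define

$$B(r)=1+\int_r^1\frac{\omega(s)^2}{s^2}\,ds,\qquad 0\le r\le1. \tag{1.7}$$

Our main result, Theorem 3.5, gives (1.6) for functions bounded below, under each of the three line searches of section 2, provided that

$$\int_0^1\frac{dr}{rB(r)}=\infty. \tag{1.8}$$

This covers every Hölder exponent $\nu\ge1/2$. When $B(0)<\infty$, Theorem 3.4 treats steps that satisfy nothing but sufficient decrease. Section 4 shows that the conditions on $\omega$ in both theorems are necessary among moduli of regular growth.

## 2. The method without the curvature condition.

Suppose for the moment that the gradients and the denominators in (1.3) are nonzero. The identity $g_{k+1}^Td_{k+1}=\beta_kg_k^Td_k$ of [3] does not depend on the line search. It shows that the vectors $p_k=-d_k/g_k^Td_k$ are well defined and satisfy

$$g_k^Tp_k=-1,\qquad p_{k+1}=p_k-\frac{p_k^Ty_k}{\|g_{k+1}\|^2}\,g_{k+1}=\Pi_{k+1}p_k, \tag{2.1}$$

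where

$$\Pi_kv=v-\frac{1+g_k^Tv}{\|g_k\|^2}\,g_k \tag{2.2}$$

is the orthogonal projection onto the hyperplane $\{v:g_k^Tv=-1\}$. This least-change update is also the one used in [8]. Since $\|\Pi_k0\|=1/\|g_k\|$, we have

$$\|\Pi_ku-\Pi_kv\|\le\|u-v\|,\qquad \|\Pi_kv\|\le\|v\|+1/\|g_k\|. \tag{2.3}$$

The vector $p_k$ is parallel to $d_k$ and always points downhill. Moreover, (2.1) still makes sense when $p_k^Ty_k=0$. We therefore state the method in this form.

**Algorithm 2.1.**

*Step 1.* Choose $x_1\in\mathbb R^n$. Set $p_0=0$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise set $p_k=\Pi_kp_{k-1}$.

*Step 3.* Choose $a_k>0$ such that

$$f_k-f(x_k+a_kp_k)\ge\delta a_k. \tag{2.4}$$

*Step 4.* Set $x_{k+1}=x_k+a_kp_k$, increase $k$ by one, and return to Step 2.

Condition (2.4) is (1.4) in the new scaling. The usual ways of excluding very short steps are the following.

- **(W)** Wolfe steps also satisfy $g_{k+1}^Tp_k\ge-\sigma$.
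- **(G)** Goldstein steps [5] also satisfy $f_k-f_{k+1}\le\sigma a_k$.
- **(A)** Armijo backtracking [1] multiplies a trial step by a fixed $\zeta\in(0,1)$ until (2.4) holds. We require the first trial to be at least $c\|p_k\|^{-2}$, with $c>0$ fixed. In the original scaling this bound is $c|g_k^Td_k|/\|d_k\|^2$.

Under (W) we have $p_k^Ty_k>0$, and Algorithm 2.1 is the algorithm of [3].

If $f$ is bounded below, there is a least $\bar a_k>0$ such that $g(x_k+\bar a_kp_k)^Tp_k=-\sigma$.

**Lemma 2.2.** *Let $f$ be bounded below. Under each of the rules (W), (G), and (A) there is $\tau\in(0,1]$ such that*

$$a_k\ge\tau\min\{\bar a_k,\|p_k\|^{-2}\}\quad\text{for all }k. \tag{2.5}$$

*Proof.* The derivative of $f(x_k+ap_k)$ is less than $-\sigma$ on $[0,\bar a_k)$. Hence

$$f_k-f(x_k+ap_k)>\sigma a\qquad(0<a\le\bar a_k). \tag{2.6}$$

Thus (W) and (G) each imply $a_k\ge\bar a_k$. Under (A), either the first trial is accepted, or $a_k/\zeta$ violates (2.4) and therefore exceeds $\bar a_k$. In this case we take $\tau=\min\{c,\zeta\}$. □

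## 3. Convergence of the method.

The analysis uses the following hypothesis.

*Assumption* 3.1. The function $f$ is continuously differentiable and bounded below on $\mathbb R^n$. There is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ such that

$$\|g(x)-g(y)\|\le\omega(\|x-y\|) \tag{3.1}$$

whenever $x$ and $y$ lie in $\mathcal L=\{x:f(x)\le f_1\}$ and $\|x-y\|\le1$.

By (2.4), all iterates lie in $\mathcal L$ and

$$\sum_ka_k\le(f_1-\inf f)/\delta<\infty. \tag{3.2}$$

The first lemma bounds the growth of $p_k$ by the distance travelled, rather than by the number of iterations. Its proof applies to products of projections the point-deletion argument that Young [12] used for Stieltjes integrals.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $\varepsilon,h\in(0,1]$. Suppose that Algorithm 2.1 gives $\|g_k\|\ge\varepsilon$ for $m\le k\le M$ and $\|s_k\|\ge h$ for $m\le k<M$. Then*

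$$\|p_M\|\le\|p_m\|+\frac4\varepsilon+\frac{40B(h)}{\varepsilon^3}\sum_{k=m}^{M-1}\|s_k\|. \tag{3.3}$$

*Proof.* Denote the sum in (3.3) by $\Lambda$, and put $\ell=\varepsilon^2/(8B(h))\le1/8$. Suppose first that $\Lambda\le\ell$. Then $N=M-m\le\ell/h$.

Call a list $m=k_0<k_1<\dots<k_r\le M$ a chain, and call $\Pi_{k_r}\cdots\Pi_{k_0}0$ its value. Let $K$ be the largest norm of the value of a chain. By (2.3), chains with $r\le1$ have values of norm at most $2/\varepsilon$.

Take a chain with $r\ge2$. For $t=1,\dots,r-1$, consider the length of the path of iterates from index $k_{t-1}$ to index $k_{t+1}$. These lengths add up to at most $2\ell$. Hence the chain has three consecutive members $i<j<k$ such that $\|x_i-x_j\|$ and $\|x_j-x_k\|$ are both at most $2\ell/(r-1)$.

Let $v$ be the value of the part of the chain that ends at $i$. Then $\|v\|\le K$ and $g_i^Tv=-1$, so

$$\Pi_jv-v=-\frac{(g_j-g_i)^Tv}{\|g_j\|^2}\,g_j .$$

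The linear part $Q_k$ of $\Pi_k$ is an orthogonal projector with $Q_kg_k=0$. Consequently

$$\Pi_k\Pi_jv-\Pi_kv=-\frac{(g_j-g_i)^Tv}{\|g_j\|^2}\,Q_k(g_j-g_k). \tag{3.4}$$

The later projections are nonexpansive. Deleting $j$ therefore changes the value of the chain by at most $K\varepsilon^{-2}\omega(2\ell/(r-1))^2$. Repeating the deletion until two indices remain, we obtain

$$K\le\frac2\varepsilon+\frac K{\varepsilon^2}\sum_{r=1}^{N-1}\omega(2\ell/r)^2. \tag{3.5}$$

For $1\le r<N$, the intervals $I_r=[2\ell/r,\,2\ell/(r-\frac12)]$ are disjoint and lie in $[h,1]$. Also $\int_{I_r}s^{-2}ds=1/(4\ell)$. Since $\omega$ is nondecreasing, the sum in (3.5) is at most $4\ell B(h)=\varepsilon^2/2$. Thus $K\le4/\varepsilon$. As $p_M=\Pi_M\cdots\Pi_mp_m$, nonexpansiveness gives

$$\|p_M\|\le\|p_m\|+4/\varepsilon. \tag{3.6}$$

For general $\Lambda$, divide the steps into consecutive blocks, closing a block as soon as its length exceeds $\ell$. There are at most $\Lambda/\ell$ closed blocks, followed by a remainder of length at most $\ell$. In a closed block, apply (3.6) up to the last step and (2.3) to that step. The block then increases $\|p_k\|$ by at most $5/\varepsilon$. The remainder adds at most $4/\varepsilon$, which proves (3.3). □

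The next lemma gives the cost, in terms of the series (3.2), of doubling $\|p_k\|$.

**Lemma 3.3.** *Let Assumption 3.1 hold. Suppose that $\|g_k\|\ge\varepsilon$ for all $k$, where $0<\varepsilon\le1$, and that $\{p_k\}$ is unbounded. Let $m_j$ be the first index $k$ with $\|p_k\|>2^j$. If $2^j\ge10/\varepsilon$, $h\in(0,1]$, and $\|s_k\|\ge h$ for $m_j\le k<m_{j+1}$, then*

$$\sum_{k=m_j}^{m_{j+1}-1}a_k\ge\frac{\varepsilon^3}{160B(h)}. \tag{3.7}$$

*Proof.* By (2.3), $\|p_{m_j}\|\le2^j+1/\varepsilon$, so $m_j<m_{j+1}$. For the indices in (3.7) we have $\|s_k\|\le2^{j+1}a_k$. Lemma 3.2 yields

$$2^{j+1}<2^j+\frac5\varepsilon+\frac{40B(h)}{\varepsilon^3}\,2^{j+1}\sum_{k=m_j}^{m_{j+1}-1}a_k .$$

Now use $5/\varepsilon\le2^{j-1}$. □

Our first theorem places no lower bound on the steps.

**Theorem 3.4.** *Let Assumption 3.1 hold with $B(0)<\infty$, and suppose that Algorithm 2.1 does not stop. Then either (1.6) holds, or*

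$$\sup_k\|p_k\|<\infty\quad\text{and}\quad\sum_k\|s_k\|<\infty. \tag{3.8}$$

*Proof.* If (1.6) fails, there is $\varepsilon\in(0,1]$ with $\|g_k\|\ge\varepsilon$ for all $k$. Suppose that $\{p_k\}$ is unbounded. For each large $j$, apply Lemma 3.3 with $h$ equal to the minimum of 1 and the finitely many lengths $\|s_k\|$ involved. This gives infinitely many disjoint parts of the series (3.2), each at least $\varepsilon^3/(160B(0))$, which is impossible. Hence $\{p_k\}$ is bounded, and $\sum\|s_k\|=\sum a_k\|p_k\|<\infty$. □

We now prove the main result.

**Theorem 3.5.** *Let Assumption 3.1 and condition (1.8) hold. Suppose that the steps of Algorithm 2.1 satisfy (2.5), as they do under (W), (G), or (A). Then the algorithm stops at a stationary point or gives $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Assume instead that $\|g_k\|\ge\varepsilon$ for all $k$, with $0<\varepsilon\le1$. Put $r_k=\bar a_k\|p_k\|$. By (2.6), the point $x_k+\bar a_kp_k$ belongs to $\mathcal L$. Thus (3.1) and (2.5) give

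$$1-\sigma\le\omega(r_k)\|p_k\|\ \text{ if }r_k\le1,\qquad \|s_k\|\ge\tau\min\{r_k,1/\|p_k\|\}. \tag{3.9}$$

Let $h_j=\tau8^{-j}$ for $j\ge1$. Since $B$ is nonincreasing, the integral of $1/(rB(r))$ over $[h_{j+1},h_j]$ is at most $(\log8)/B(h_j)$. So (1.8) implies $\sum_j1/B(h_j)=\infty$. Define

$$\mathcal J=\{j\ge1:\ \omega(8^{-j})<(1-\sigma)2^{-j-1}\}.$$

For $j\notin\mathcal J$, integration over $[8^{-j},2\cdot8^{-j}]$ shows that

$$B(h_j)\ge\tfrac12\,8^j\,\omega(8^{-j})^2\ge(1-\sigma)^22^{j-3}.$$

These indices contribute a finite amount to the series. Therefore

$$\sum_{j\in\mathcal J}\frac1{B(h_j)}=\infty. \tag{3.10}$$

If $j\in\mathcal J$ and $\|p_k\|\le2^{j+1}$, the first part of (3.9) forces $r_k>8^{-j}$. Also $1/\|p_k\|\ge8^{-j}$. Hence

$$\|s_k\|\ge h_j\quad\text{whenever }j\in\mathcal J\text{ and }\|p_k\|\le2^{j+1}. \tag{3.11}$$

If $\{p_k\}$ is bounded, choose $j\in\mathcal J$ with $2^{j+1}\ge\sup\|p_k\|$. Then $a_k\ge2^{-j-1}h_j$ for all $k$, contrary to (3.2). If $\{p_k\}$ is unbounded, (3.11) allows us to apply Lemma 3.3 with $h=h_j$ for all large $j\in\mathcal J$. Then (3.10) gives $\sum a_k=\infty$, again contrary to (3.2). □

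**Corollary 3.6.** *Let Assumption 3.1 hold with $\omega(r)=Hr^\nu$. Then Theorem 3.5 applies if $\nu\ge1/2$, and Theorem 3.4 applies if $\nu>1/2$.*

*Proof.* For $\nu\ge1/2$ we have $B(r)\le1+H^2\log(1/r)$, which gives (1.8). For $\nu>1/2$ we have $B(0)=1+H^2/(2\nu-1)$. □

## 4. Sharpness of the conditions.

As in Powell [9], we choose the iterates and gradients first and find the function afterwards. For the second task we quote Glaeser's form of the Whitney extension theorem; see [4] and [10, Chapter VI].

**Lemma 4.1.** *Let $\omega$ be continuous and increasing on $[0,1]$, with $\omega(0)=0$ and $\omega(r)/r$ nonincreasing. Let $x_k$ be distinct points, and let $f_k\in\mathbb R$ and $g_k\in\mathbb R^n$ be bounded. Suppose that there is a constant $C$ such that, whenever $r=\|x_m-x_j\|\le1$,*

$$\|g_m-g_j\|\le C\omega(r),\qquad|f_m-f_j-g_j^T(x_m-x_j)|\le Cr\omega(r). \tag{4.1}$$

*Then some bounded $C^1$ function on $\mathbb R^n$ with bounded gradient has value $f_k$ and gradient $g_k$ at each $x_k$, and satisfies (3.1) for all $\|x-y\|\le1$ with a constant multiple of $\omega$.*

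The theorem is usually stated for closed sets, but data satisfying (4.1) extend to the closure by continuity.

To verify (4.1) we use the following identity. If $s_k=a_kp_k$ and $g_k^Tp_k=-1$, then for $j<m$ and $g_*\in\{g_j,g_m\}$,

$$f_m-f_j-g_*^T(x_m-x_j)=\sum_{k=j}^{m-1}\big[(f_{k+1}-f_k+a_k)+(g_k-g_*)^Ts_k\big]. \tag{4.2}$$

Throughout this section we identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

**Theorem 4.2.** *Let $0<\nu<1/2$ and $0<\delta<\sigma<1$. There is a function on $\mathbb R^2$, with bounded level sets and a $\nu$-Hölder gradient, on which Algorithm 2.1 has a run with Goldstein steps and $\|g_k\|\to1$. No denominator in (1.3) vanishes during this run.*

*Proof.* The iterates will lie on a corrugated spiral. Put $q=1/(2\nu)>1$ and $A=(\delta+\sigma)/(2\nu)$. For $\varphi\ge\varphi_1$ define

$$\ell=\varphi^{-q},\qquad\chi=\frac{\varphi^{q+1}}{q+1},\qquad v=\frac{A\varphi^{1-q}}{q-1},$$

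$$R=1+v+\ell^{1+\nu}\sin\chi,\qquad\rho=1+\ell^\nu\sin\chi,\qquad\Gamma=Re^{\mathrm i\varphi}.$$

Constants in $O(\cdot)$ depend only on $\nu,\delta,\sigma$. The notation $o(\cdot)$ refers to $\varphi_1\to\infty$ and is uniform in $\varphi\ge\varphi_1$ and in the iteration index. We take $\varphi_1$ sufficiently large.

*The curve.* Since $\chi'=1/\ell$ and $v'=-A\ell$, we have

$$R=1+o(1),\quad R'=O(\ell^\nu),\quad R''=-\ell^{\nu-1}\sin\chi+O(1),\quad\rho'=O(\ell^{\nu-1}).$$

Thus $|\Gamma'|=1+o(1)$. The argument of $\Gamma'$ is $\psi=\varphi+\pi/2-\arctan(R'/R)$, and

$$\psi'=1-\frac{RR''-R'^2}{R^2+R'^2}=(1+o(1))\,\ell^{\nu-1}\sin\chi+O(1).$$

Now $\ell^{2\nu-1}=\varphi^{q-1}$, and integration by parts shows that the integral of $\varphi^{q-1}\cos2\chi$ is $O(1)$. Writing $\rho\psi'=\psi'+(\rho-1)\psi'$ and using $\psi=O(\varphi)=o(\varphi^q)$, we get

$$\int_{\varphi_1}^{\varphi}\rho\psi'=\nu(\varphi^q-\varphi_1^q)+o(\varphi^q). \tag{4.3}$$

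*The iterates.* Let $x_k=\Gamma(\varphi_k)$, $\ell_k=\ell(\varphi_k)$, and $\varphi_{k+1}=\varphi_k+h_k$, where $\ell_k^{1/\nu}\le h_k\le2\ell_k^{1/\nu}$. Then $\varphi_k\to\infty$. Since $\Gamma$ is analytic and is not a line, we can choose $h_k$ so that no three consecutive iterates are collinear.

On $[\varphi_k,\varphi_{k+2}]$ the function $\psi$ varies by $O(h_k\ell_k^{\nu-1})=O(\ell_k)$. Hence the chord $s_k$ has argument $\psi_k=\psi(\xi_k)$ for some $\xi_k\in[\varphi_k,\varphi_{k+1}]$, and

$$\Delta_k:=\psi_{k+1}-\psi_k=O(h_k\ell_k^{\nu-1}).$$

Define

$$P_1=\nu/\ell_1,\qquad P_{k+1}=P_k\cos\Delta_k+\rho(\varphi_{k+1})\sin\Delta_k. \tag{4.4}$$

As long as $0<\ell_kP_k\le1$, the bounds on $\Delta_k$, $\rho'$, and $\psi'$ give

$$P_{k+1}-P_k-\int_{\xi_k}^{\xi_{k+1}}\rho\psi'=O(h_k^2\ell_k^{2\nu-3})=O(\ell_k^{1/\nu-2})\,h_k\varphi_k^{q-1}.$$

Because $1/\nu>2$, the errors accumulated before index $k$ add up to $o(\varphi_k^q)$. By (4.3) and induction,

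$$\ell_kP_k=\nu+o(1)\quad\text{for all }k. \tag{4.5}$$

Set $p_k=P_ke^{\mathrm i\psi_k}$, $a_k=\|s_k\|/P_k$, $f_k=v(\varphi_k)$, and

$$g_1=-\frac{p_1}{P_1^2},\qquad g_{k+1}=-\frac1{P_{k+1}}\Big(1+\frac{\mathrm iP_k}{\rho(\varphi_{k+1})}\Big)e^{\mathrm i\psi_{k+1}}.$$

Then $g_k^Tp_k=-1$. By (4.4),

$$p_{k+1}-p_k=\sin\Delta_k\,\big(\rho(\varphi_{k+1})+\mathrm iP_k\big)e^{\mathrm i\psi_{k+1}},$$

which is a nonzero real multiple of $g_{k+1}$. Thus $p_1=\Pi_10$, $p_{k+1}=\Pi_{k+1}p_k$, and $p_k^Ty_k\ne0$. Furthermore, (4.5) gives

$$\frac{f_k-f_{k+1}}{a_k}=A\nu+o(1)=\frac{\delta+\sigma}2+o(1).$$

So every step satisfies (2.4) and (G).

*The function.* Let $G=-\mathrm ie^{\mathrm i\psi}/\rho$. Since $P_{k+1}-P_k=O(1)$ and $\psi_k-\psi(\varphi_k)=O(\ell_k)$, we have, for $k\ge2$,

$$g_k=G(\varphi_k)+O(\ell_k),\qquad G'=O(\ell^{\nu-1}),\qquad G=e^{\mathrm i\varphi}+O(\ell^\nu). \tag{4.6}$$

Fix a smooth function $F$ equal to $\|x\|-1$ for $\|x\|\ge1/2$. Its gradient is bounded and Lipschitz continuous. Put $\tilde f_k=f_k-F(x_k)$ and $\tilde g_k=g_k-\nabla F(x_k)$. Then

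$$\tilde f_k=O(\ell_k^{1+\nu}),\qquad\tilde g_k=O(\ell_k^\nu)\qquad(k\ge2). \tag{4.7}$$

We check (4.1) for these data with $\omega(r)=r^\nu$. Let $2\le j<m$ and $T=\varphi_m-\varphi_j$.

If $T\le\ell_j$, then $\|x_m-x_j\|\ge T/2$, the path between these points has length at most $2T$, and $\ell_j\le h_j^\nu\le T^\nu$. By (4.6), any two gradients with indices in $[j,m]$ differ by $O(\ell_j^{\nu-1}T+\ell_j)=O(T^\nu)$. Also $|f_{k+1}-f_k+a_k|\le a_k=O(h_k\ell_j)$ for $j\le k<m$. Hence (4.2) is $O(T^{1+\nu})$. This proves (4.1) for $(f_k,g_k)$, and subtracting $F$ preserves it.

If $T>\ell_j$, then $\|x_m-x_j\|\ge c\ell_j$ for a constant $c>0$. For $T\le\pi$ this follows from the angular separation. For $T>\pi$ it follows from

$$R(\varphi_j)-R(\varphi_m)\ge(\pi A+o(1))\ell_j-2\ell_j^{1+\nu}.$$

In both cases (4.1) follows from (4.7).

The same separation estimates show that $x_1$ has positive distance from the set of the other iterates, so including it only changes $C$. Let $\tilde f$ be the bounded function given by Lemma 4.1. Then $f=F+\tilde f$ has the required properties, and $\|g_k\|\to1$ by (4.6). □

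We turn to general moduli. We say that $\omega$ has *regular growth* if $\omega(0)=0$, $\omega(1)>0$, and there are $0<\lambda\le\mu<1$ such that

$$\omega(r)/r^\lambda\text{ is nondecreasing and }\omega(r)/r^\mu\text{ is nonincreasing on }(0,1]. \tag{4.8}$$

Multiplying $\omega$ by a positive constant affects neither (1.8) nor the finiteness of $B(0)$. Multiplying $f$ by a positive constant preserves the runs of Algorithm 2.1 and rule (G). We may therefore assume that $\omega(1)=1$ and ignore constant factors in (3.1). We set $\omega(r)=1$ for $r>1$.

Let $c_j=\eta\,\omega(2^{-j})$ for $j\ge0$, where $\eta$ is chosen so that $\sum c_j=1/8$. In particular $\eta\le1/8$. For integers $J\ge0$ define

$$\theta_J(t)=\sum_{j=0}^Jc_j\sin(2\pi2^jt),\qquad\rho_J(t)=1+\sum_{j=0}^Jc_j\big(\cos(2\pi2^jt)-1\big),\qquad S_J=\pi\sum_{j=0}^J2^jc_j^2 .$$

Lacunary sums of this kind are the classical examples showing that Young's integration theorem [12] is sharp. We have $|\theta_J|\le1/8$, $3/4\le\rho_J\le1$, and $|\theta_J'|,|\rho_J'|\le2^J$. At integer points, $\theta_J=0$ and $\rho_J=1$. For $r=|t-t'|\in(0,1]$, condition (4.8) gives

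$$|\theta_J(t)-\theta_J(t')|+|\rho_J(t)-\rho_J(t')|\le4\pi\eta\,\omega(r)\Big(\sum_{2^jr<1}(2^jr)^{1-\mu}+\sum_{2^jr\ge1}(2^jr)^{-\lambda}\Big)\le C\omega(r), \tag{4.9}$$

with $C$ independent of $J$. Splitting the integral in (1.7) into dyadic intervals, we also find

$$S_J\ge\pi\eta^2,\qquad\eta^2B(2^{-J-1})\le S_J\le2^{J-1}. \tag{4.10}$$

**Lemma 4.3.** *Let $W\ge4$, $J\ge0$, and $N=\lceil\eta^{-2}(W+2^J)4^J\rceil$. For $0\le k<N$ put $\Delta_k=\theta_J((k+1)/N)-\theta_J(k/N)$, and define*

$$w_0=W,\qquad w_{k+1}=w_k\cos\Delta_k+\rho_J(k/N)\sin\Delta_k. \tag{4.11}$$

*Then $w_k\ge W/2$ for $0\le k\le N$, and $S_J/2\le w_N-W\le2S_J$.*

*Proof.* Let $I(t)=\int_0^t\rho_J\theta_J'$. Then

$$I(t)=\Big(1-\sum_{j\le J}c_j\Big)\theta_J(t)+\sum_{j,m\le J}c_jc_m\,2\pi2^j\int_0^t\cos(2\pi2^ju)\cos(2\pi2^mu)\,du .$$

The terms with $j=m$ are nonnegative and add up to $S_J$ at $t=1$. A term with $j\ne m$ vanishes at $t=1$. Its absolute value never exceeds $\frac32c_jc_m$, since $2^j\le2|2^j-2^m|$. Therefore $I(1)=S_J$ and $I(t)\ge-1$.

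Put $D=2^J$. Since $|\Delta_k|\le D/N\le1$, (4.11) gives $|w_k|\le W+D$. Taylor's formula for the sine and cosine, together with $|\rho_J'|,|\theta_J'|\le D$, yields

$$\Big|w_{k+1}-w_k-\int_{k/N}^{(k+1)/N}\rho_J\theta_J'\Big|\le\Big(\frac{W+D}2+\frac16+1\Big)\frac{D^2}{N^2}\le\frac{\eta^2}N .$$

Thus $|w_k-W-I(k/N)|\le\eta^2$. Both assertions follow, the second by $S_J\ge\pi\eta^2$. □

**Theorem 4.4.** *Let $\omega$ have regular growth, and let $0<\delta<\sigma<1$.*

(i) *If $B(0)=\infty$, there is a function on $\mathbb R^2$ satisfying Assumption 3.1 on which Algorithm 2.1 has a run with $\inf\|g_k\|>0$ and $\sum\|s_k\|=\infty$.*

(ii) *If (1.8) fails, there are such a function and such a run with Goldstein steps.*

*Proof.* We join stages $m=1,2,\dots$, each given by Lemma 4.3 with parameters $W_m,J_m,N_m$. Here $W_1=4$, and $W_{m+1}$ is the last value of $w$ in stage $m$. We first choose $J_m$ so that

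$$\sum_m1/W_m<\infty. \tag{4.12}$$

In case (i), (4.10) gives $S_J\to\infty$. Taking $S_{J_m}\ge2W_m$, we get $W_{m+1}\ge2W_m$, and (4.12) follows.

In case (ii), let $\kappa=\min\{1,(1/\mu-1)/2\}$ and $J_m=\lfloor\kappa\log_2W_m\rfloor$. By (4.10) and Lemma 4.3,

$$\tfrac12\eta^2B(W_m^{-\kappa})\le W_{m+1}-W_m\le W_m .$$

The function $uB(u^{-\kappa})$ increases for $u\ge1$. Hence

$$\sum_m\frac1{W_m}\le\frac4{\eta^2}\sum_m\int_{W_m}^{W_{m+1}}\frac{du}{uB((u/2)^{-\kappa})}\le\frac4{\kappa\eta^2}\int_0^1\frac{dr}{rB(r)}<\infty .$$

In this case we also have $N_m\le3\eta^{-2}W_m^{1/\mu}$. Since $\omega(r)\ge r^\mu$ on $[0,1]$, it follows that

$$1/W_m\le C\omega(1/N_m). \tag{4.13}$$

Now let $(\theta,\rho)=(\theta_{J_m},\rho_{J_m})$ on $[m-1,m]$. These functions are continuous and bounded, so (4.9) holds for them at all $t,t'\ge0$ with a larger constant. Put $t_1=-3$, $t_2=0$, and $t_{k+1}=t_k+1/N_m$ when $t_k\in[m-1,m)$. Renumber the values from Lemma 4.3 so that $w_k$ corresponds to $t_k$, with $w_2=4$. Set $g_1=-1/4$, $p_1=4$, and

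$$g_k=-\frac{\mathrm ie^{\mathrm i\theta(t_k)}}{\rho(t_k)},\qquad p_k=\big(w_k+\mathrm i\rho(t_k)\big)e^{\mathrm i\theta(t_k)}\qquad(k\ge2).$$

Then $g_k^Tp_k=-1$, $p_1=\Pi_10$, and $p_2=\Pi_2p_1$. For $k\ge2$, (4.11) says that $p_k$ and $p_{k+1}$ have the same component orthogonal to $g_{k+1}$. Thus $p_{k+1}=\Pi_{k+1}p_k$.

Take $\gamma=1$ in case (i) and $\gamma=(\delta+\sigma)/2$ in case (ii). Starting from $x_1=0$ and $f_1=0$, define

$$a_k=\frac{t_{k+1}-t_k}{\|p_k\|},\qquad x_{k+1}=x_k+a_kp_k,\qquad f_{k+1}=f_k-\gamma a_k .$$

The required line search inequalities hold, $1/4\le\|g_k\|\le4/3$, and $\sum\|s_k\|=\infty$. The numbers $a_k$ of stage $m$ add up to at most $2/W_m$, so $\{f_k\}$ is bounded by (4.12).

It remains to verify (4.1). Each $p_k$ makes an angle of at most $\frac18+\arctan\frac12<\frac\pi3$ with the positive real axis. Therefore, for $j<j'$ and $T=t_{j'}-t_j$,

$$T/2\le\|x_{j'}-x_j\|\le T .$$

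In particular, no pair containing $x_1$ needs to be checked. For $j\ge2$, (4.9) shows that gradients with indices in $[j,j']$ differ by $O(\omega(T))$. The term $f_{k+1}-f_k+a_k=(1-\gamma)a_k$ is zero in case (i). In case (ii) it is $O(\|s_k\|\omega(\|s_k\|))$ by (4.13). Hence (4.2) is $O(T\omega(T))$. Since $\omega(2r)\le2\omega(r)$, condition (4.1) holds, and Lemma 4.1 supplies the function. □

## 5. Discussion.

Theorem 3.5 with rule (W) and $\omega(r)=Lr$ gives the theorem of Dai and Yuan. For Wolfe steps, (3.9) also holds with $r_k=\|s_k\|$, so differentiability is needed only near $\mathcal L$, as in [3]. For Lipschitz gradients the cases (G) and (A) already follow from Zoutendijk's condition (compare [2, 8]), and we do not claim them as new. The gain comes from (3.4): the effect of one intermediate iterate is a product of two gradient differences, whatever the sign of $d_k^Ty_k$.

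Theorem 3.4 adds to [3] even when $\omega(r)=Lr$. Suppose that (W) is relaxed to

$$g_{k+1}^Tp_k\ge-\sigma_k,\qquad\sigma_k<1,\qquad\sum_k(1-\sigma_k)=\infty. \tag{5.1}$$

If (3.8) held, then $1-\sigma_k\le p_k^Ty_k\le L\|s_k\|\|p_k\|$ for large $k$, and the series in (5.1) would converge. So every infinite run satisfies (1.6). A direct use of the argument in [3] requires $\sum(1-\sigma_k)/k=\infty$, which excludes, for example, $\sigma_k=1-1/(k+1)$.

For moduli of regular growth and $n\ge2$, Theorems 3.5 and 4.4 show that (1.8) is necessary and sufficient for every infinite Goldstein run under Assumption 3.1 to satisfy (1.6). (The examples extend to $n>2$ by adding unused variables.) The modulus $r^{1/2}$ satisfies (1.8), whereas $r^{1/2}(\log(e/r))^\xi$ with $0<\xi\le1/4$ has regular growth and does not. Thus the exponent $1/2$ cannot be relaxed even by a power of a logarithm. Theorem 4.4(i) also shows that Theorem 3.4 fails at $\nu=1/2$.

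Our necessity results concern Goldstein steps and steps subject only to (2.4). We do not assert that the exponent $1/2$ is needed under (W) or (A). Also, the examples of Theorem 4.4 have unbounded iterates. For bounded level sets, sharpness has been proved here only on the Hölder scale, in Theorem 4.2.
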